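# STAFFING AN M/G/c QUEUE AGAINST A WAITING-TIME THRESHOLD CAN BE AS HARD AS UNSTRUCTURED RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the greedy streaming simulation policy of Lambert et al. (2025) can be improved by exploiting the structure of the $M/G/c$ queue. The objective is the expected number of customers who wait beyond a threshold within a finite horizon, plus a linear server cost. We construct overloaded queues with bounded service times in which the $k$ candidate staffing levels are ranked in any prescribed order, and in which the optimum follows any prescribed sequence as demand increases. We then bound from below the probability of incorrect selection of every adaptive rule that uses independent replications and observes the output and arrival times, but not the service times. On our hard instances, with $k$ consecutive large staffing levels and a sublinear simulation budget, the best error exponent exceeds that of the greedy policy by a factor that tends to exactly two as $k$ grows.

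## 1 INTRODUCTION

Simulation is a standard way to choose the number of servers in a queue whose transient behavior has no closed form. Lambert et al. (2025) study this choice for an $M/G/c$ queue whose arrival rate is learned from streaming data. In period $n$, their greedy policy runs $m_n$ replications of each of $k$ staffing levels and selects the lowest estimated cost. They prove that the probability of incorrect selection (PICS) vanishes, with a simulation term of order $1/m_n$. Like general procedures for ranking and selection (R&S) with streaming data (Wu, Wang, and Zhou 2024), the policy makes no use of the relation between neighboring levels. Since all $k$ alternatives are built from one arrival process and one service distribution, one might expect most of this effort to be avoidable.

For some objectives it is. Weber (1980) shows that the mean waiting time in a $G/GI/c$ queue is convex in $c$. For convex objectives, Zhang, Zheng, and Lavaei (2020) give a procedure whose leading simulation cost at small error probabilities does not depend on $k$. Less is known about waits that exceed a threshold, which is another of the criteria proposed by Lambert et al. (2025). Convexity holds in the stationary $M/M/c$ queue (Jagers and van Doorn 1991). Simulation-based staffing methods rely on concave or S-shaped service level curves (Atlason, Epelman, and Henderson 2004, 2008; Cezik and L'Ecuyer 2008).

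Lower bounds for selection are well developed when the alternatives can be perturbed separately (Audibert, Bubeck, and Munos 2010; Carpentier and Locatelli 2016; Kaufmann, Cappé, and Garivier 2016). They do not directly apply to staffing, where a change in the service distribution affects every level at once. For Gaussian alternatives, error exponents are known for static allocations (Glynn and Juneja 2004), and Imbens, Qin, and Wager (2025) show that elimination improves on equal allocation.

In this paper, we show that staffing levels can nevertheless be perturbed separately. For the number of late customers with a linear server cost, the cost differences between levels can approximate, up to scale, arbitrary continuous functions of the arrival rate on an interval. Consequently, under independent black-box replications, no rule can avoid a simulation cost proportional to $k$ when choosing among $k$ consecutive levels. The examples are heavily overloaded and have long thresholds, so they are worst-case instances. To our knowledge, neither result was previously known for the $M/G/c$ queue.

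The new ingredient is a queue in which each staffing level evaluates a freely chosen distribution function at a different point. We combine it with two known ideas. The first is to make all alternatives tie and then add a local bump, as in the posted-price lower bounds of Kleinberg and Leighton (2003). The second is the change of measure used in the selection literature cited above.

Section 2 specifies the model and the admissible rules, and Section 3 constructs the queues. Section 4 proves the main results, and Section 5 gives their consequences for the streaming policy.

## 2 PROBLEM STATEMENT

Consider a first-come, first-served $M/G/c$ queue that starts empty, with arrival rate $\eta$, arrival times $A_1<A_2<\cdots$, and waiting times $W_1,W_2,\ldots$. Fix a threshold $\tau$ and a horizon $T>\tau$, and choose the time unit so that $T-\tau=1$. Define
$$N:=\#\{i:A_i\le 1\},\qquad X(c;\eta):=\#\{i\le N: W_i>\tau\}.$$
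Thus $X$ counts the *late* customers, who have waited longer than $\tau$ by time $T$. For a server price $b>0$, the objective is
$$f(c;\eta):=\alpha(c;\eta)+bc,\qquad \alpha(c;\eta):=\mathbb E[X(c;\eta)].$$
It is minimized at the true rate $\lambda$ over a set $\mathscr C\subset\mathbb N$ of $k\ge2$ levels, whose largest element is $\bar c$.

After $n$ observation periods of length $T$, let $\bar\lambda_n$ be the total number of observed arrivals divided by $nT$. The *greedy policy* runs $m_n$ independent replications of every level at rate $\bar\lambda_n$, and selects a level $c_n$ that minimizes the estimated objective. We compare it with the following class.

**Definition 1** A *selection rule with budget $M$* makes at most $M$ simulator calls and returns a level $\hat c\in\mathscr C$. Each call specifies a pair $(c,\eta)\in\mathscr C\times(0,\infty)$, which may depend on earlier outputs and on external randomness, and produces an independent replication. Under *feedback 1* the rule observes $X(c;\eta)$. Under *feedback 2* it also observes all arrival times of that replication.

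In our lower bound the rule knows $\lambda,\tau,b$ and a list of $k$ possible service distributions. It can learn which distribution is in force only through the simulator. Some such restriction is necessary, since a rule allowed to integrate against the service distribution needs no simulation. Because $\lambda$ is common to all $k$ instances, the streaming data count as external randomness, so streaming policies are covered.

Feedback 2 permits control variates based on the arrivals. Under feedback $p$, we let the greedy policy average the unbiased output $X^{(p)}$, where
$$X^{(1)}:=X,\qquad X^{(2)}:=X-N+\eta .$$
The case $p=1$ is Algorithm 1 of Lambert et al. (2025), with independent replications across levels.

## 3 CONSTRUCTION OF THE QUEUES

Call $F:[0,1]\to\mathbb R$ a *profile* if $F(t)=\frac12+\frac12\int_0^t u(s)\,ds$ for a continuous $u>0$ whose maximum $\bar u$ satisfies
$$\bar u\le 1/2,\qquad \bar u^2\le \min u. \tag{1}$$
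The first lemma shows that, on $[0,1]$, a profile has convolution roots of every order.

**Lemma 1** For every profile $F$ and $K\in\mathbb N$, there is a random variable $\xi\in[0,2]$ such that the sum $Z$ of $K$ independent copies of $\xi$ satisfies $\mathbb P(Z\le t)=F(t)$ for all $t\in[0,1]$.

*Proof of Lemma 1.* Finite signed measures on $[0,1]$ form a commutative Banach algebra under convolution followed by restriction to $[0,1]$. Its unit is the point mass $\delta_0$. Since $\|u\|_1<1$, the binomial series
$$\nu:=2^{-1/K}\Big(\delta_0+\sum_{i\ge1}\binom{1/K}{i}u^{*i}\Big)$$
converges, and $\nu^{*K}=(\delta_0+u)/2$.

We have $|\binom{1/K}{i}|\le 1/(Ki)$, and $u^{*i}\le \bar u^i/(i-1)!$ on $[0,1]$. The terms with $i\ge2$ therefore have total absolute value at most $(e^{\bar u}-1-\bar u)/K\le\bar u^2/K$. By (1), this is at most the first term $u/K$, so $\nu\ge0$. The mass of $\nu$ is at most $2^{-1/K}(1+(e^{1/2}-1)/K)$, which is less than one because $e^{1/2}-1<\log 2$.

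Let $\xi$ have law $\nu$ on $[0,1]$, with its remaining mass at $2$. That atom does not contribute to the law of $Z$ on $[0,1]$. □

Let $\mathcal Q(F,K)$ denote the system with service times distributed as $B+\xi$, where
$$B:=2K+2,\qquad \tau:=KB,\qquad T:=\tau+1.$$
These parameters do not depend on $c$ or $\eta$.

**Lemma 2** In $\mathcal Q(F,K)$ with $c$ servers, there are i.i.d. copies $Z_1,\ldots,Z_c$ of $Z$, independent of the arrivals, such that
$$X=(N-cK)^+-U,\qquad U:=\sum_{l=1}^{c}\mathbb 1\Big\{A_{cK+l}\le1,\ \#\{i\le c:Z_i\le A_{cK+l}-A_i\}\ge l\Big\}. \tag{2}$$

*Proof of Lemma 2.* Arrivals after time 1 do not affect the first $N$ customers, so we discard them. For $r\ge0$, call customers $rc+1,\ldots,rc+c$ *round $r$*. Round 0 starts service on arrival, and we give label $i$ to the server that takes customer $i$.

All $N$ customers arrive before the first completion. The $r$th completion of any server therefore lies in $[rB,\,rB+2r+1]$. For $r\le K$, this interval ends before $(r+1)B$. It follows that, for $1\le r\le K$, round $r$ starts at the $r$th completions, with at most one customer per server. Customers in rounds $r<K$ wait less than $KB$ and are on time. Customers in rounds $r>K$ wait at least $(K+1)B-1$ and are late.

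In each of rounds $0,\ldots,K-1$, the assignment of customers to servers is a permutation determined by $A_1,\ldots,A_c$ and the service times of earlier rounds. We define it by the same recursion when a round is incomplete. Given the arrivals and the earlier rounds, the permuted service times are still i.i.d. Hence the sums $Z_i$ of the $K$ variables $\xi$ assigned to server $i$ are i.i.d. and independent of the arrivals.

Server $i$ is free for round $K$ at time $KB+A_i+Z_i$. Customer $cK+l$, if present, starts at the $l$th smallest of these times. That customer is on time exactly when at least $l$ of them are at most $KB+A_{cK+l}$, which gives (2). □

These systems satisfy the model assumptions of Lambert et al. (2025). Their Assumptions 1 and 2 follow from $0\le X\le N$. For their Assumption 4, let $g(i):=\mathbb E[X\mid N=i]$. Inserting a customer cannot shorten another customer's wait, so $g$ is nondecreasing, and it is unbounded by (2). Thus $\partial\alpha/\partial\eta=\mathbb E[g(N+1)-g(N)]>0$.

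For large $K$, all the comparisons in (2) take place near the single point
$$x:=cK/\eta .$$
Indeed, every difference $A_{cK+l}-A_i$ in (2) lies between $t^-:=A_{cK+1}-A_c$ and $t^+:=A_{cK+c}$. Define the event
$$\Omega:=\{|t^--x|\le xK^{-1/3},\ |t^+-x|\le xK^{-1/3}\}.$$
Each of $cKt^\pm/x$ is a unit-scale gamma variable with shape $cK+O(1)$. So $\mathbb P(\Omega^c)$ does not depend on $\eta$, and by Chernoff's bound it decays faster than every power of $K$.

**Lemma 3** Suppose that $x\le1/2$. On $\Omega$, the conditional law of $U$ given the arrivals is within total variation distance $cK^{-1/3}$ of $\mathrm{Bin}(c,F(x))$. Moreover, as $K\to\infty$, uniformly over such $x$,
$$\alpha(c;\eta)=\eta-cK-cF(x)+o(1).$$

*Proof of Lemma 3.* Put $V(t):=\#\{i\le c:Z_i\le t\}$ and $x^\pm:=x(1\pm K^{-1/3})\in[0,1]$. On $\Omega$, equation (2) gives $V(x^-)\le U\le V(x^+)$. Since $F'\le1/4$, the conditional probability that $U\ne V(x)$ is at most $c(F(x^+)-F(x^-))\le cK^{-1/3}$.

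For the mean, write $X=N-cK+(cK-N)^+-U$. The term $(cK-N)^+$ vanishes on $\Omega$, so its expectation is at most $cK\,\mathbb P(\Omega^c)=o(1)$. □

We next choose a profile under which all levels tie in the limit. Given $\rho\ge2\bar c$, set $\gamma:=1/(64\rho^4)$ and
$$F_0(t):=\frac12+\gamma\begin{cases}4\rho^2t,&t\le 1/(2\rho),\\ 4\rho-1/t,&t\ge1/(2\rho),\end{cases}\qquad\quad b:=K+\frac12+4\gamma\rho .$$
The function $u=2F_0'$ is continuous and ranges from $2\gamma$ to $8\gamma\rho^2$, so (1) holds strictly. Hence $F_0+\phi$ is a profile whenever $\phi(0)=0$ and $\phi$ is small enough in $C^1[0,1]$. For the system $\mathcal Q(F_0+\phi,K)$, Lemma 3 gives
$$f(c;\eta)=\eta(1+\gamma/K)-c\,\phi(cK/\eta)+o(1), \tag{3}$$
uniformly over $c\in\mathscr C$ and $\eta\in[K\rho,2K\rho]$.

## 4 ASYMPTOTIC RESULTS

Section 4.1 uses (3) to prescribe the objective. Section 4.2 bounds the information carried by one replication and derives lower and upper bounds on the PICS.

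### 4.1 Shape of the Objective

**Theorem 1** Let $y_c:[0,1]\to\mathbb R$ be continuous for each $c\in\mathscr C$, and let $\varepsilon>0$. There are a bounded service distribution, positive constants $\tau,b,a,K$, and an affine function $h$ such that, with $\lambda(s):=K(2\bar c+s)$,
$$\left|\frac{f(c;\lambda(s))-h(s)}{a}-y_c(s)\right|\le\varepsilon\qquad\text{for all }c\in\mathscr C,\ s\in[0,1].$$

*Proof of Theorem 1.* By uniform approximation, we may assume that each $y_c$ is a polynomial. Take $\rho=2\bar c$. As $s$ ranges over $[0,1]$, the point $c/(\rho+s)$ ranges over $[c/(\rho+1),\,c/\rho]$. These intervals are disjoint, because $c/\rho<(c+1)/(\rho+1)$ for $c<\rho$. There is therefore a function $\psi\in C^1[0,1]$ with $\psi(0)=0$ and
$$\psi\big(c/(\rho+s)\big)=-y_c(s)/c\qquad\text{for all }c\in\mathscr C,\ s\in[0,1].$$
Fix $a>0$ small enough that $F_0+a\psi$ is a profile. By (3), in $\mathcal Q(F_0+a\psi,K)$,
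$$f(c;\lambda(s))=(K+\gamma)(\rho+s)+a\,y_c(s)+o(1),$$
uniformly in $c$ and $s$. As $a$ does not depend on $K$, any sufficiently large $K$ gives the result. □

**Corollary 1** Each of the following occurs for some bounded service distribution, threshold and linear server cost.

(i) At some arrival rate, $f$ ranks $\mathscr C$ in any prescribed strict order. In particular, $f$ can have $\lceil k/2\rceil$ strict local minima on $\{1,\ldots,k\}$.

(ii) The terms of any prescribed finite sequence in $\mathscr C$ are the unique minimizers of $f$ at an increasing sequence of arrival rates.

(iii) Statement (i) holds with $X$ replaced by the proportion $X/\max(N,1)$.

*Proof of Corollary 1.* Take $\varepsilon<1/2$. For (i), let $y_c$ be the prescribed rank of $c$. For (ii), choose $s_1<s_2<\cdots$ in $[0,1]$, and let $y_c(s_i)$ be 0 if $c$ is the $i$th term and 1 otherwise.

For (iii), use the profile $F$ from (i) at $\lambda=K\rho$, and put $\omega:=\mathbb E[1/\max(N,1)]$. On $\Omega$, the proportion equals $1-(cK+U)/N$. The variable $U$ vanishes unless $N>cK$, in which case $\lambda/N\le\rho$. Also $N/\lambda\to1$ in probability. Bounded convergence, Lemma 3 and the decay of $\mathbb P(\Omega^c)$ give
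$$\lambda\,\mathbb E\Big[\frac{X}{\max(N,1)}\Big]=\lambda-cK\lambda\omega-cF(c/\rho)+o(1)=\lambda+\gamma\rho-cb'+ay_c+o(1),$$
where $b':=K\lambda\omega+\frac12+4\gamma\rho$. The server price $b'/\lambda$ yields the prescribed ranking for large $K$. □

### 4.2 Probability of Incorrect Selection

For feedback $p\in\{1,2\}$, define
$$w_j:=(j/\bar c)^p\quad(j\in\mathscr C),\qquad \kappa_p:=\sum_{j\in\mathscr C}w_j-1,\qquad v_1:=\lambda,\qquad v_2:=\bar c/4 .$$

The hard instances depend on three parameters $\theta,\delta,K$, chosen in that order. Fix $0<\theta\le1/(4\bar c)$ and take $\rho=\bar c/\theta$. The intervals
$$I_j:=[(1-\theta)j/\rho,\ (1+\theta)j/\rho],\qquad j\in\mathscr C,$$
are disjoint and lie in $(0,1/2)$. Choose $\psi_j\in C^1[0,1]$, supported in the interior of $I_j$, with $0\le\psi_j\le\psi_j(j/\rho)=1/j$. For $z\in\{0,\frac12,1\}^{\mathscr C}$, let
$$F_z:=F_0+\delta\sum_{j\in\mathscr C}z_j\psi_j .$$
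Fix $\delta\in(0,1/2]$ small enough that, for all $z$ and $z'$, the function $F_z$ is a profile, $F_z\le\frac12+\theta$, and $F_z'\le2F_{z'}'$. Set $\lambda:=K\rho$ and $\Delta:=(1-\theta)\delta$.

We write $\mathbb P_z$ for probability under $\mathcal Q(F_z,K)$. *Instance $j$*, with probability $\mathbb P_j$, is the one in which $z$ is the indicator of $j$. Let $d_{z,z'}(c,\eta)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})$ for the feedback from one call at $(c,\eta)$. The next lemma shows that each call is informative about at most one coordinate of $z$, whatever arrival rate it uses.

**Lemma 4** The log-likelihood ratio of one call is bounded by $\bar c$ in absolute value. Let $D:=(1+5\theta)\delta^2/(2v_p)$. For sufficiently large $K$, and all $z,z'$, $c\in\mathscr C$ and $\eta>0$,
$$d_{z,z'}(c,\eta)\le\frac{\theta D}{k}+\sum_{j\in\mathscr C}(z_j-z_j')^2\,\frac{D}{w_j}\,\mathbb 1\{cK/\eta\in I_j\}.$$

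*Proof of Lemma 4.* In (2), all values $Z_i>1$ have the same effect, so we merge them into one point. The resulting laws under $z$ and $z'$ have equal masses at that point and at 0. Their densities on $(0,1]$ are within a factor of two. The conditional laws of $U$ given the arrivals are therefore within a factor $2^{\bar c}$, and so are the laws of the feedback. This proves the first claim.

Revealing arrival times can only increase the divergence, and their law does not depend on $z$. We may therefore bound $d_{z,z'}$ by the expected conditional divergence given any set of arrival times that includes those observed. The event $\Omega^c$ contributes at most $\bar c\,\mathbb P(\Omega^c)=o(1/K)$, which is below $\theta D/k$ for large $K$. It remains to work on $\Omega$.

Suppose first that $x=cK/\eta$ lies in no $I_j$ with $z_j\neq z_j'$. For large $K$, uniformly over such $x$, the interval $[t^-,t^+]$ misses the support of $F_z-F_{z'}$. The two distribution functions then agree at every point used in (2), and the conditional divergence is zero.

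Now suppose that $x\in I_j$ and $z_j\ne z_j'$. Put $\zeta:=\delta|z_j-z_j'|\ge\delta/2$, so that $|F_z(x)-F_{z'}(x)|\le\zeta/j$.

*Feedback 2.* By Lemma 3, the two conditional laws of $U$ are uniformly within $o(1)$ of binomial laws. Their success probabilities lie in $[\frac12,\frac12+\theta]$, so all their point masses are bounded away from zero. In this range, the divergence between Bernoulli laws with means $q,q'$ is at most $2(q-q')^2/(1-4\theta^2)$. The conditional divergence is thus at most
$$\frac{2c\,\zeta^2}{(1-4\theta^2)j^2}+o(1)\le(1+5\theta)\frac{\zeta^2}{2v_2}\Big(\frac{\bar c}{j}\Big)^2 .$$

*Feedback 1.* Condition only on $A_1,\ldots,A_{cK+c}$, which determine $\Omega$ and the conditional law of $U$. On $\Omega$ we have $X=(c-U)+\Pi$, where $\Pi$ counts the arrivals in $(t^+,1]$. Conditionally, $\Pi$ is independent of $U$ and Poisson with mean $\mu=\eta(1-t^+)$. Since $x\in I_j$, and $t^+\le2\theta$ for large $K$,
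$$\mu\ge\frac{1-2\theta}{1+\theta}\cdot\frac{c\lambda}{j}\ge\frac{c\lambda}{(1+4\theta)j}.$$
By Lemma 3, the two conditional means of $U$ differ by at most $c\zeta/j+o(1)$. Lemma 6 in Appendix A now bounds the conditional divergence by
$$\frac{(c\zeta/j)^2+o(1)}{2\mu}\le(1+5\theta)\frac{\zeta^2}{2v_1}\cdot\frac{\bar c}{j}.$$
In both cases the bound equals $(z_j-z'_j)^2D/w_j$. □

**Theorem 2** For every $\mathscr C$ and $\varepsilon\in(0,1)$, taking $\theta$ sufficiently small and then $K$ sufficiently large gives $k$ instances with bounded service times and common $\lambda,\tau,b$ such that, for $p\in\{1,2\}$, the following hold.

(i) In instance $j$, every $c\ne j$ satisfies $\Delta<f(c;\lambda)-f(j;\lambda)<(1+\varepsilon)\Delta$. Moreover, $\max_c\mathrm{Var}(X^{(p)}(c;\lambda))$ lies between $(1-\varepsilon)v_p$ and $(1+\varepsilon)v_p$.

(ii) There is a constant $a_0>0$ such that, for every $M$, every selection rule with budget $M$ and feedback $p$ satisfies
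$$\max_{j\in\mathscr C}\mathbb P_j(\hat c\ne j)\ge a_0\exp\left(-(1+\varepsilon)\frac{M\Delta^2}{2v_p\kappa_p}\right).$$

*Proof of Theorem 2.* (i) By (3), the gaps converge to $\delta=\Delta/(1-\theta)$ as $K\to\infty$. At $\eta=\lambda$,
$$X^{(2)}-\lambda+cK=(cK-N)^+-U,\qquad \mathbb E[e^{cK-N}]=e^{cK-\lambda(1-1/e)}\to0. \tag{4}$$
By Lemma 3, the variable in (4) therefore converges in law to minus a $\mathrm{Bin}(c,F_z(c/\rho))$ variable. Its moments converge too, as does its moment generating function on $[-1,1]$. The limiting variance lies in $[c(1/4-\theta^2),\,c/4]$, which proves the claim for $p=2$. As $X=X^{(2)}+N-\lambda$, we also obtain $\mathrm{Var}(X)=\lambda(1+o(1))$.

(ii) We first record a change of measure. Let $E$ be an event determined by the run of the rule, with $\mathbb P_z(E)\ge1/k$. Suppose that on $E$ the sum of $d_{z,z'}$ over the calls made is at most $I$. Under $\mathbb P_z$, the log-likelihood ratio $L$ of the run equals this sum plus a mean-zero martingale with variance at most $M\bar c^2$. By Chebyshev's inequality, the martingale exceeds $\bar c\sqrt{2kM}$ with probability at most $1/(2k)$. Hence
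$$\mathbb P_{z'}(E)=\mathbb E_z[e^{-L}\mathbb 1_E]\ge\frac1{2k}\exp\big(-I-\bar c\sqrt{2kM}\big). \tag{5}$$

Let $M_j$ count the calls with $cK/\eta\in I_j$. We have $\sum_jM_j\le M$ and $\sum_{j\ne\hat c}w_j\ge\kappa_p$. On every run, therefore, at least one of the events
$$E_j:=\{\hat c\ne j,\ M_j\le Mw_j/\kappa_p\}$$
occurs. Under $z=0$, some $E_j$ has probability at least $1/k$. Let $z'$ be the indicator of this $j$. By Lemma 4 and $\kappa_p\le k$, inequality (5) applies with $I=(1+\theta)MD/\kappa_p$.

Finally, $\bar c\sqrt{2kM}$ is at most $\theta MD/\kappa_p$ plus a constant independent of $M$. Since $(1+2\theta)D=(1+O(\theta))\Delta^2/(2v_p)$, the result follows. □

The upper bounds require the following estimate.

**Lemma 5** Fix a finite set of numbers $s$ with $0<|s|\le\delta$. For sufficiently large $K$, there is an open interval $J\ni\lambda$ such that, in every instance $j$, for all $c\in\mathscr C$, $\eta\in J$ and $t=s/v_p$,
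$$\log\mathbb E\exp\big(t(X^{(p)}(c;\eta)-\alpha(c;\eta))\big)<(1+\theta)v_pt^2/2 .$$

*Proof of Lemma 5.* Conditioning on $N$ and using $0\le X\le N$ shows that the left side is continuous in $\eta$. It suffices to take $\eta=\lambda$.

For $p=2$, the number $t$ is fixed and $|t|\le1$. By the convergence following (4) and Hoeffding's lemma, the left side has a limit of at most $ct^2/8\le v_2t^2/2$.

For $p=1$, put $Y:=X-\alpha(c;\lambda)$. Equation (2) and Lemma 3 give $|Y|\le|N-\lambda|+2c+1$ for large $K$. The variable $(N-\lambda)/\sqrt\lambda$ has unit variance and exponential moments bounded uniformly in $K$. Since $t=s/\lambda$,
$$\mathbb E[e^{tY}]\le1+\tfrac12t^2\,\mathbb E[Y^2e^{|tY|}]\le1+\tfrac12t^2\lambda(1+o(1)).\qquad\square$$

We also consider the batched elimination rule of Imbens, Qin, and Wager (2025), with batch sizes that equalize the terms of their Gaussian bound. Let
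$$\kappa^*:=k+1+\sum_{i=1}^{k-1}\frac1i,\qquad n_r:=\Big\lfloor\frac{Mr}{(r-1)\kappa^*}\Big\rfloor .$$
For $r=k,k-1,\ldots,2$, the rule brings each of the $r$ surviving levels up to $n_r$ replications of $X^{(p)}$ at rate $\bar\lambda_n$. It then discards a level with the highest estimated objective. It uses $n_2+\sum_{r=2}^kn_r\le M$ calls.

**Theorem 3** The instances of Theorem 2 can be chosen so that, for some $a_1>0$, every $j\in\mathscr C$ and $p\in\{1,2\}$, the following also hold.

(i) The greedy policy satisfies
$$\mathbb P_j(c_n\ne j)\le(k-1)\exp\left(-(1-\varepsilon)\frac{m_n\Delta^2}{4v_p}\right)+2e^{-a_1n}.$$

(ii) For $M\ge\kappa^*$, the elimination rule satisfies
$$\mathbb P_j(\hat c\ne j)\le2^k\exp\left(-(1-\varepsilon)\frac{M\Delta^2}{2v_p\kappa^*}\right)+2e^{-a_1n}.$$

(iii) Let $c'$ be the second largest level. If $m_n\to\infty$, the greedy policy satisfies
$$\limsup_{n\to\infty}-\frac1{m_n}\log\max_{j}\mathbb P_j(c_n\ne j)\le(1+\varepsilon)\Big(\frac{\bar c}{c'}\Big)^p\frac{\Delta^2}{4v_p}.$$

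*Proof of Theorem 3.* Put $v:=(1+\theta)v_p$ and $t_r:=\Delta(r-1)/(rv)$. Apply Lemma 5 to the values $t_r$ and $-t_r/(r-1)$ for $2\le r\le k$. Shrink $J$ so that, for all $\eta\in J$, every gap exceeds $\Delta$ and $cK/\eta\in I_c$ for every $c$. Chernoff's bound for the Poisson distribution gives $\mathbb P(\bar\lambda_n\notin J)\le2e^{-a_1n}$. We now condition on $\bar\lambda_n=\eta\in J$.

Fix $r-1$ levels other than $j$, and use the first $m$ replications of each level. Suppose that the estimated objective of $j$ is at least as large as each of theirs. Then the estimation error at $j$ exceeds their average error by at least $\Delta$. By independence and Lemma 5, this has probability at most
$$\exp\Big(m\Big[-t_r\Delta+\frac{vt_r^2}{2}+\frac{vt_r^2}{2(r-1)}\Big]\Big)=\exp\Big(-\frac{m(r-1)\Delta^2}{2rv}\Big). \tag{6}$$
Taking $r=2$ and summing over the $k-1$ competitors proves (i).

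For (ii), sum (6) with $m=n_r$ over all $r$ and all sets of $r-1$ competitors. There are fewer than $2^{k-1}$ terms. In each, $n_r(r-1)/r\ge M/\kappa^*-1$, and $e^{\Delta^2/(2v)}\le2$ absorbs the rounding.

For (iii), let $z$ equal $1/2$ at $\bar c$ and $c'$, and zero elsewhere. For at least one $j\in\{\bar c,c'\}$, the event $\{c_n\ne j\}$ has conditional $\mathbb P_z$-probability at least $1/2$. Let $z'$ be the indicator of this $j$. The policy makes exactly $m_n$ calls in each $I_c$. By Lemma 4, (5) therefore applies with $M=km_n$ and
$$I=m_n\Big(\theta D+\frac D4+\frac{D}{4w_{c'}}\Big)\le(1+2\theta)\frac{m_nD}{2w_{c'}} .$$
This bounds the sum of the conditional error probabilities in instances $\bar c$ and $c'$ from below, uniformly over $\eta\in J$. Since $\mathbb P(\bar\lambda_n\in J)\to1$, part (iii) follows. □

## 5 CONSEQUENCES FOR THE STREAMING POLICY

Suppose that $m_n\to\infty$ and $m_n=o(n)$, the sublinear regime of Lambert et al. (2025). The terms $e^{-a_1n}$ in Theorem 3 are then negligible. Consider any policy whose period $n$ decision rests on at most $km_n$ replications, and measure its worst-case error exponent over the $k$ instances. By Theorems 2 and 3(i), this exponent exceeds that of the greedy policy by a factor of at most $2k/\kappa_p$, up to a relative error that vanishes with $\varepsilon$. Table 1 evaluates this factor.

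Table 1: Upper bound $2k/\kappa_p$ on the improvement over the greedy policy.

| Decision set | Feedback 1 | Feedback 2 |
|---|---|---|
| $\{1,\ldots,k\}$ | $\dfrac{4k}{k-1}$ | $\dfrac{12k^2}{(k-1)(2k-1)}$ |
| $\{\ell+1,\ldots,\ell+k\}$, as $\ell\to\infty$ | $\dfrac{2k}{k-1}$ | $\dfrac{2k}{k-1}$ |

In the second row $\bar c/c'\to1$, so parts (i) and (iii) of Theorem 3 determine the greedy exponent up to factors $1\pm\varepsilon$. Elimination improves on it by a factor of at least $2k/\kappa^*$. In the limits $\varepsilon\to0$ and $\ell\to\infty$, the best possible improvement therefore lies between
$$\frac{2k}{k+2+\log k}\qquad\text{and}\qquad\frac{2k}{k-1}.$$
Both bounds tend to two as $k\to\infty$. The rule that attains the lower one uses no queueing structure.

The same estimates determine the order of the budget needed for bounded regret. Let $R_n^{(j)}:=\sum_{i\le n}\mathbb E_j[f(c_i;\lambda)-f(j;\lambda)]$ be the cumulative regret of a policy in instance $j$.

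**Corollary 2** Consider the instances of Theorem 3 under feedback $p$.

(i) If $\liminf_n km_n/\log n>4kv_p/((1-\varepsilon)\Delta^2)$, the greedy policy has bounded regret in every instance.

(ii) Suppose that the period $n$ decision of a policy is a selection rule with budget $M_n$. If $\limsup_n M_n/\log n<2\kappa_pv_p/((1+\varepsilon)\Delta^2)$, then $\max_jR_n^{(j)}\ge n^{a}$ for some $a>0$ and all large $n$.

*Proof of Corollary 2.* Each incorrect selection costs between $\Delta$ and $(1+\varepsilon)\Delta$. In case (i), the bound of Theorem 3(i) is summable in $n$. In case (ii), Theorem 2 gives $\sum_j\mathbb P_j(c_n\ne j)\ge a_0n^{-q}$ for some $q<1$ and all large $n$. Summing over periods and dividing by $k$ proves the claim for any $a\in(0,1-q)$. □

Here $M_n$ counts every replication on which the decision depends. A policy that reuses earlier simulation output is covered by taking $M_n$ to be its cumulative number of calls.

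## 6 CONCLUSION

For a waiting-time threshold objective with a linear server cost, the $M/G/c$ model places no restriction on the ranking of staffing levels. In the worst case, selecting among $k$ consecutive levels with independent replications therefore costs order $k$. On our instances, at equal sublinear budgets, the error exponent of the greedy policy can be improved only by a bounded factor. For many consecutive large levels, that factor is asymptotically two.

Several questions remain. The construction uses heavy overload, a threshold of many service times, and gaps that are small relative to the objective. We do not know which rankings are possible when every candidate level is stable, and our results do not concern mean queue length or mean waiting time. The lower bound also excludes rules that read individual service times or use common random numbers across calls. Determining the best error exponent for those rules would show how much access to the simulator's internal randomness is worth.

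## A APPENDIX

**Divergence after adding Poisson noise**

**Lemma 6** Fix $c\in\mathbb N$ and $C\ge1$. Let $Y,Y'$ take values in $\{0,\ldots,c\}$, with probability mass functions within a factor $C$ of each other. Let $\Pi$ be an independent Poisson variable with mean $\mu$. As $\mu\to\infty$, uniformly over such $Y,Y'$,
$$\mathrm{KL}(Y+\Pi\,\|\,Y'+\Pi)\le\frac{(\mathbb E[Y]-\mathbb E[Y'])^2+o(1)}{2\mu}.$$

*Proof of Lemma 6.* Let $\pi,q,q'$ be the mass functions of $\Pi$, $Y+\Pi$ and $Y'+\Pi$, and put $d:=\mathbb E[Y]-\mathbb E[Y']$. The divergence equals $\sum_lq'(l)\,\varphi(q(l)/q'(l))$, where $\varphi(t):=t\log t-t+1$. Near $t=1$ we have $\varphi(t)=(t-1)^2/2+O(|t-1|^3)$.

The ratio $q/q'$ lies in $[1/C,C]$, where $\varphi$ is bounded. By Chernoff's bound, the terms with $|l-\mu|>\mu^{3/5}$ therefore contribute $o(1/\mu)$.

For the remaining $l$, put $e_l:=(l-\mu)/\mu=O(\mu^{-2/5})$. For $0\le r\le c$,
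$$\frac{\pi(l-r)}{\pi(l)}=\prod_{i=0}^{r-1}\frac{l-i}{\mu}=1+re_l+O(\mu^{-4/5}).$$
Averaging over $r$ gives $q'(l)=\pi(l)(1+O(\mu^{-2/5}))$ and $q(l)/q'(l)=1+de_l+O(\mu^{-4/5})$. The $l$th term is thus $\pi(l)\big(d^2e_l^2/2+O(\mu^{-6/5})\big)$. The result follows from $\sum_l\pi(l)e_l^2=1/\mu$. □
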